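\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand\norm[1]{\left\| #1\right\|}

\newtheorem{definition}{\sc Definition}[section]
\newtheorem{teo}{\sc Theorem}[section]
\newtheorem{prop}{\sc Proposition}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\numberwithin{equation}{section}

\begin{document}

\title[The strongly damped wave equation with an inelastic impulse]{Minimal Time for the Null Controllability of the Oscillatory Strongly Damped Wave Equation with an Inelastic Impulse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether an impulse that contains no control can make the linear equation $w_{tt}+\eta(-\Delta)^{1/2}w_t-\gamma\Delta w=1_\varpi u$ null controllable. The domain is bounded and smooth, and $\varpi$ is a nonempty, non-dense open subset whose boundary has measure zero. Without impulses, null controllability fails in every time. With one linear jump of the velocity at time $t_1$, it requires that the jump erase the incoming velocity and that $\eta^2<4\gamma$. Under these two conditions there is a time $T_*\in(0,\infty)$ such that it holds for $t_1>T_*$ and fails for $t_1<T_*$. The reason is that, for $\eta^2<4\gamma$, the displacement alone can be driven exactly to zero in any time larger than $T_*$, with no geometric control condition. We bound $T_*$ from both sides and compute it in dimension one.
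\end{abstract}

\maketitle

\section{Introduction}

Many controlled processes undergo sudden events, such as impacts or braking, which the controller does not choose. These events are usually treated as disturbances, and one tries to show that controllability survives them. C. Guevara and H. Leiva \cite{GL} start from the conjecture that impulses, delays and memory leave controllability unchanged, and they confirm it for the approximate controllability of the strongly damped wave equation. They also point out that the approximating controls may be unbounded.

For a linear system, a bounded sequence of controls steering the state towards zero exists only when zero can be reached exactly. This leads to the question of the present paper: can the impulses of \cite{GL}, which act on the velocity only, give the equation a null controllability that it does not have by itself?

We consider, in $(0,\tau)\times\Omega$, the equation
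\begin{equation}\label{wave}
w_{tt}+\eta(-\Delta)^{1/2}w_t+\gamma(-\Delta)w=1_\varpi u(t,x),\qquad t\ne t_k,
\end{equation}
with the initial-boundary conditions and impulses
\begin{equation}\label{initial}
\left\{\begin{array}{ll}
w=0, & \mbox{on } (0,\tau)\times\partial\Omega,\\
w(0)=w_0,\quad w_t(0)=w_1, & \mbox{in }\Omega,\\
w(t_k^+)=w(t_k^-),\quad w_t(t_k^+)=\kappa_k w_t(t_k^-)+\alpha_k w(t_k), & k=1,\dots,p.
\end{array}\right.
\end{equation}
Here $\Omega\subset\R^N$ $(N\ge1)$ is a bounded connected open set with $C^\infty$ boundary. The set $\varpi\subset\Omega$ is open, nonempty and not dense, and $|\partial\varpi|=0$. The constants satisfy $\eta,\gamma>0$, $\kappa_k,\alpha_k\in\R$ and $0=t_0<t_1<\dots<t_p<t_{p+1}=\tau$. The value $p=0$ means that there are no impulses. This is the model of \cite{GL} without the memory and nonlinear terms, and with $I_k=\alpha_kw+(\kappa_k-1)w_t$. We call an impulse \emph{inelastic} if $\kappa_k=0$, and we call the equation \emph{oscillatory} if $\eta^2<4\gamma$.

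The damping in \eqref{wave} is the structural damping of G. Chen and D.L. Russell \cite{CR}, under which each mode decays at a rate proportional to its frequency. S. Chen and R. Triggiani \cite{CT} proved that such damping yields analytic semigroups. The approximate controllability of \eqref{wave} is due to H. Larez, H. Leiva and J. Rebaza \cite{LLR}, and impulsive versions are treated in \cite{GL,GL2}.

For null controllability the exponent $1/2$ is critical. L. Miller \cite{Mi} controls structurally damped systems whose dissipation dominates the loss in a spectral inequality. This covers plates, but for \eqref{wave} the two are of the same order. The exponent $1/2$ is also the exceptional one in the one-dimensional study of I.F. Bugariu and S. Micu \cite{BM}. The closest results concern the half-heat equation $y_t+(-\Delta)^{1/2}y=1_\varpi u$. S. Micu and E. Zuazua \cite{MZ} disproved its null controllability with scalar controls on an interval, and A. Koenig \cite{K1} with interior controls on the circle; see \cite{K2} for rotated fractional equations. A. Hartmann and A. Koenig \cite{HK} study which data can be steered to zero. The positive results of P. Alphonse and A. Koenig \cite{AK} use control sets that are thick at every scale. We know of no earlier result in which a component of the state of \eqref{wave} is driven exactly to zero, for all data, from a fixed non-dense set.

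We prove that this is possible precisely in the oscillatory case. There is then a time $T_*\in(0,\infty)$ such that, without impulses, one can achieve $w(\tau)=0$ for all data if $\tau>T_*$, and not if $\tau<T_*$. The same holds for $w_t(\tau)=0$, although there is no time at which both can be achieved for all data. The semigroup is analytic, and yet $T_*$ behaves like the control time of a wave with speed $\frac12\sqrt{4\gamma-\eta^2}$. For instance, if $N=1$,
\begin{equation}\label{exact}
T_*=\frac{2\sup_{x\in\Omega}\operatorname{dist}(x,\varpi)}{\sqrt{4\gamma-\eta^2}}.
\end{equation}
We deduce that one inelastic impulse placed after $T_*$ makes the oscillatory equation null controllable. We also show that no other single impulse of the form \eqref{initial} gives null controllability, leaving undecided only an inelastic impulse at exactly $T_*$. So the conjecture recalled above does not extend to null controllability.

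The main tool is a formula that recovers the half-heat semigroup at complex times from damped oscillations. It is a transmutation in the spirit of S. Ervedoza and E. Zuazua \cite{EZ}, who write waves in terms of solutions of the heat equation. The problem of steering only some components to zero was studied for parabolic systems by F. Ammar Khodja, F. Chouly and M. Duprez \cite{ACD}.

Section \ref{sec:form} contains the abstract setting and an obstruction for the half-heat equation. Section \ref{sec:lin} treats the equation without impulses, and Section \ref{sec:imp} the impulsive one. Examples and open cases are collected in Section \ref{sec:final}.

\begin{definition}{\rm (}{\sf Null Controllability}{\rm )}
The system \eqref{wave}--\eqref{initial} is null controllable on $[0,\tau]$ if for every $(w_0,w_1)\in H_0^1(\Omega)\times L^2(\Omega)$ there is $u\in L^2(0,\tau;L^2(\Omega))$ such that $w(\tau)=w_t(\tau)=0$. Given $c=(c_0,c_1)\in\R^2\setminus\{0\}$, it is $c$-null controllable if the same holds with the final condition
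$$c_0w(\tau)+c_1w_t(\tau)=0.$$
\end{definition}

\section{Formulation of the Problem}\label{sec:form}

Let $\X=L^2(\Omega;\R)$, let $\A$ be the Dirichlet realization of $-\Delta$, and put $\Lambda=\A^{1/2}$, $\X^{1/2}=D(\Lambda)=H^1_0(\Omega)$ and $\Z^{1/2}=\X^{1/2}\times\X$. We write $\norm{\cdot}$ and $\norm{\cdot}_G$ for the norms of real or complex functions in $L^2(\Omega)$ and $L^2(G)$. Let $\{e_j\}$ be an orthonormal basis of $\X$ with $\Lambda e_j=\mu_je_j$ and $0<\mu_1\le\mu_2\le\cdots$. We denote by $\F_n$ the finite real combinations of the $e_j$ with $j>n$, and set $\F=\F_0$. Constants called $C$ never depend on $\psi\in\F$.

In the variables $(\Lambda w,w')$, the free evolution and the impulses act on a mode of frequency $\mu$ through the matrices
$$
E(t,\mu)=e^{t\mu B},\quad B=\begin{pmatrix}0&1\\-\gamma&-\eta\end{pmatrix},\qquad
J_k(\mu)=\begin{pmatrix}1&0\\ \alpha_k/\mu&\kappa_k\end{pmatrix}.
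$$
They are bounded for $t\ge0$ and $\mu\ge\mu_1$. Hence data in $\Z^{1/2}$ give a unique mild solution, with $w$ continuous in $\X^{1/2}$ and $w'$ piecewise continuous in $\X$. It satisfies
\begin{equation}\label{mild}
\begin{pmatrix}\Lambda w(\tau)\\ w'(\tau)\end{pmatrix}
=\Pi(0,\Lambda)\begin{pmatrix}\Lambda w_0\\ w_1\end{pmatrix}
+\int_0^\tau\Pi(t,\Lambda)\begin{pmatrix}0\\ 1_\varpi u(t)\end{pmatrix}dt,
\end{equation}
where, omitting $\mu$, we have $\Pi(t)=E(\tau-t)$ for $t\ge t_p$ and
$$
\Pi(t)=E(\tau-t_p)J_p\cdots E(t_{k+1}-t_k)J_kE(t_k-t),\qquad t_{k-1}\le t<t_k,\quad k\le p.
$$
For $c\neq0$ define the row vector
$$q(t,\mu)=(q_1,q_2)(t,\mu)=(c_0/\mu,\ c_1)\,\Pi(t,\mu).$$

Let $L_1,L_2$ be bounded operators between Hilbert spaces with a common target. Douglas' lemma \cite{Do} states that $\operatorname{Ran}L_1\subset\operatorname{Ran}L_2$ if and only if $\norm{L_1^*\psi}\le C\norm{L_2^*\psi}$ for all $\psi$. Applied to \eqref{mild}, it gives the following criterion.

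\begin{prop}\label{p:dual}
The system is $c$-null controllable on $[0,\tau]$ if and only if
\begin{equation}\label{obs}
\norm{q_1(0,\Lambda)\psi}^2+\norm{q_2(0,\Lambda)\psi}^2\le C\int_0^\tau\norm{q_2(t,\Lambda)\psi}_\varpi^2dt,\qquad\psi\in\F.
\end{equation}
\end{prop}

Distribution solutions of a homogeneous elliptic equation with constant coefficients are real analytic \cite[Theorem 8.6.1]{Ho}. In particular, a solution on $(s,\infty)\times G$ that vanishes for large times vanishes identically. For an open set $G\subset\Omega$, let
$$
\Nn(G)=\{g_1+\Lambda g_2:\ g_1\in\X,\ g_2\in\X^{1/2},\ g_1=g_2=0\mbox{ in }G\}.
$$
The next fact is classical.

\begin{prop}\label{p:analytic}
Every element of $\Nn(G)$ is real analytic in $G$.
\end{prop}

\begin{proof}
The restriction $V(r)$ of $\operatorname{sgn}(r)e^{-|r|\Lambda}g_2$ to $G$ belongs to $C^1(\R;L^2(G))$ and is harmonic in $(r,x)$ for $r\ne0$. It is therefore harmonic in $\R\times G$. In $G$ we have $g_1+\Lambda g_2=-V'(0)$.
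\end{proof}

We also need the lack of null controllability of the half-heat equation, known on the circle from \cite{K1}, in a form that allows a loss of derivatives and of finitely many modes.

\begin{prop}\label{p:half}
Let $D$ be an open ball with $\overline D\subset\Omega$, let $R>0$, and let $m,n\geq0$ be integers. There is no constant $C$ such that
\begin{equation}\label{half}
\norm{e^{-R\Lambda}\psi}\le C\max_{0\le j\le m}\ \max_{0\le r\le R}\norm{\Lambda^je^{-r\Lambda}\psi}_{\Omega\setminus D},\qquad\psi\in\F_n.
\end{equation}
\end{prop}

\begin{proof}
Suppose that \eqref{half} holds. Let $L=R+2$ and let $D'$ be the ball concentric with $D$ of half its radius. The function $V(r)=e^{-r\Lambda}\psi$ and its $r$-derivatives are harmonic in $\R\times\Omega$ and vanish on $\R\times\partial\Omega$. Each of them satisfies Caccioppoli's inequality $\norm{\chi\nabla V}_{L^2}\le2\norm{V\nabla\chi}_{L^2}$ on $\R\times\Omega$, for $\chi\in C_c^\infty(\R^{N+1})$. Use $m+1$ nested cutoffs supported in $(0,L)\times(\R^N\setminus\overline{D'})$, followed by Sobolev's inequality in $r$. This gives
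$$
\max_{0\le j\le m}\ \max_{1\le r\le R+1}\norm{\Lambda^jV(r)}_{\Omega\setminus D}^2\le C\int_0^L\norm{V(r)}^2_{\Omega\setminus D'}dr.
$$
By \eqref{half} applied to $e^{-\Lambda}\psi$, the last integral bounds $\norm{e^{-L\Lambda}\psi}^2$ for $\psi\in\F_n$. By Douglas' lemma, for every $f\in\X$ there is $g\in L^2(0,L;\X)$, vanishing in $D'$, such that the solution of
$$y'+\Lambda y=g,\qquad y(0)=f,$$
has $y(L)\in\operatorname{span}\{e_1,\dots,e_n\}$. Apply this to the characteristic functions of $n+1$ disjoint closed balls in $D'$. Some nontrivial linear combination $f$ of them is then steered to $y(L)=0$. This $f$ is not analytic in $D'$.

Put $Y(r)=-\int_r^Le^{-(s-r)\Lambda}y(s)\,ds$. The energy estimate gives $\Lambda^{1/2}y\in L^2(0,L;\X)$, and the Fourier coefficients satisfy $\mu_j^2\max|Y_j|^2\le\frac12\mu_j\norm{y_j}_{L^2(0,L)}^2$. Hence $Y\in C([0,L];\X^{1/2})$, and
$$Y'=\Lambda Y+y\in C([0,L];\X),\qquad Y''+\Delta Y=g,\qquad Y(L)=Y'(L)=0.$$
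Extended by zero for $r>L$, the function $Y$ is harmonic in $(0,\infty)\times D'$, so it vanishes there. Thus $f=Y'(0)-\Lambda Y(0)\in\Nn(D')$, which contradicts Proposition \ref{p:analytic}.
\end{proof}

\section{Controllability of the System without Impulses}\label{sec:lin}

In this section we determine when one component of the state can be driven to zero. We begin with the non-oscillatory case, where impulses are allowed for later use.

\begin{lemma}\label{l:over}
Let $\eta^2\ge4\gamma$ and $p\ge0$. If the system is $c$-null controllable on $[0,\tau]$, then $q(0,\mu)=0$ for all $\mu>0$.
\end{lemma}

\begin{proof}
The eigenvalues of $B$ are $-b_1,-b_2$ with $0<b_1\le b_2$. The entries of $E(t,\mu)$ are fixed linear combinations of $e^{-b_1t\mu}$, $e^{-b_2t\mu}$ and $t\mu e^{-b_1t\mu}$. Hence, uniformly in $t$, each component of $q(t,\mu)$ is a sum of a bounded number of terms
$$\beta\mu^je^{-r\mu},\qquad |\beta|\le C,\quad |j|\le p+1,\quad 0\le r\le b_2\tau.$$
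Suppose that a component of $q(0,\cdot)$ is not identically zero. After like terms are collected, one term dominates as $\mu\to\infty$. So $|q(0,\mu)|\ge e^{-R\mu}$ for $\mu\ge\mu_{n+1}$, with $R=b_2\tau+1$ and $n$ large. Applying \eqref{obs} to $\Lambda^{p+1}\psi$ with $\psi\in\F_n$, we get \eqref{half} with $m=2p+2$ and any ball $D$ such that $\overline D\subset\Omega\setminus\overline\varpi$. This is impossible by Proposition \ref{p:half}.
\end{proof}

When $\eta^2<4\gamma$ we set
$$
\rho=\frac\eta2,\qquad\sigma=\frac{\sqrt{4\gamma-\eta^2}}2,\qquad a=\rho+i\sigma=\sqrt\gamma\,e^{i\theta},\quad 0<\theta<\frac\pi2,
$$
and $\Sigma_\theta=\{\zeta\ne0:|\arg\zeta|<\theta\}$. For $0<T\le\infty$ and $\psi\in\F$, let
$$
\Ob_T(\psi)^2=\int_0^T\norm{e^{-\rho t\Lambda}\sin(\sigma t\Lambda)\psi}_\varpi^2dt.
$$
Up to sign, the observed function is the imaginary part of $e^{-\zeta\Lambda}\psi$ on the boundary of $\Sigma_\theta$. It therefore determines this holomorphic function inside the sector.

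\begin{lemma}\label{l:sector}
For $\mu>0$ and $\zeta\in\Sigma_\theta$,
\begin{equation}\label{trans}
e^{-\zeta\mu}=\frac1\theta\int_0^\infty\frac{e^{-\rho t\mu}\sin(\sigma t\mu)}{1+\big(\zeta/(\sqrt\gamma\,t)\big)^{\pi/\theta}}\,\frac{dt}t.
\end{equation}
Consequently, for every compact set $Q\subset\Sigma_\theta$ and every integer $j\ge0$,
\begin{equation}\label{interior}
\max_{\zeta\in Q}\norm{\Lambda^je^{-\zeta\Lambda}\psi}_\varpi\le C\,\Ob_\infty(\psi),\qquad\psi\in\F.
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu=\pi/(2\theta)$ and $H(s)=\exp(-\mu s^{1/\nu})$. This function is holomorphic for $\operatorname{Re}s>0$, continuous up to the boundary, and bounded by $\exp(-\mu|s|^{1/\nu}\cos\theta)$. For $\operatorname{Re}s>0$, Cauchy's formula gives
$$
H(s)=\frac1{2\pi}\int_\R\frac{H(iy)}{s-iy}\,dy,\qquad 0=\frac1{2\pi}\int_\R\frac{H(iy)}{s+iy}\,dy.
$$
Subtracting and using $H(-iy)=\overline{H(iy)}$, we obtain the Schwarz formula
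$$H(s)=-\frac2\pi\int_0^\infty\frac{y\operatorname{Im}H(iy)}{s^2+y^2}\,dy.$$
Put $s=\zeta^\nu$ and $y=(\sqrt\gamma\,t)^\nu$. Then $H(iy)=e^{-at\mu}$, and \eqref{trans} follows.

For $\zeta$ in a compact subset of $\Sigma_\theta$, the argument of $\zeta^{\pi/\theta}$ stays away from $\pm\pi$. So the kernel in \eqref{trans} is bounded by $C\min\{t^{\pi/\theta-1},t^{-1}\}\in L^2(0,\infty)$. The Cauchy--Schwarz inequality gives \eqref{interior} for $j=0$. Cauchy's estimates on a slightly larger compact set give it for all $j$.
\end{proof}

\begin{definition}
A number $R>0$ is $\theta$-admissible if there are a compact set $Q\subset\overline{\Sigma_\theta}$, an integer $m\geq 0$ and a constant $C$ such that
\begin{equation}\label{adm}
\norm{e^{-R\Lambda}\psi}\le C\max_{0\le j\le m}\ \max_{\zeta\in Q}\norm{\Lambda^je^{-\zeta\Lambda}\psi}_\varpi,\qquad\psi\in\F.
\end{equation}
We denote by $R(\theta)$ the infimum of the $\theta$-admissible numbers, and we set
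$$T_*=R(\theta)/\rho.$$
\end{definition}

\begin{lemma}\label{l:char}
Let $p=0$, $\eta^2<4\gamma$ and $c\neq0$.
\begin{enumerate}
\item If the system is $c$-null controllable on $[0,\tau]$, then $\rho\tau$ is $\theta$-admissible, with $Q=[0,a\tau]\cup[0,\bar a\tau]$.
\item If some $R<\rho\tau$ is $\theta$-admissible, then the system is $c$-null controllable on $[0,\tau]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The eigenvalues of $B$ are $-a$ and $-\bar a$, so $e^{\rho t\mu}E(t,\mu)$ and its inverse are bounded. Therefore
\begin{equation}\label{size}
C^{-1}\mu^{-1}e^{-\rho\tau\mu}\le|q(0,\mu)|\le Ce^{-\rho\tau\mu},\qquad\mu\ge\mu_1.
\end{equation}
Moreover, $q_2(\tau-t,\mu)=c_0S(t,\mu)+c_1\partial_tS(t,\mu)$, where
$$
S(t,\mu)=\frac{e^{-\rho t\mu}\sin(\sigma t\mu)}{\sigma\mu}=\frac{e^{-\bar at\mu}-e^{-at\mu}}{2i\sigma\mu}.
$$
Statement (1), with $m=1$, follows by applying \eqref{obs} to $\Lambda\psi$.

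To prove (2), choose $T$ with $R<\rho T<\rho\tau$ and put $\epsilon=\rho T-R$. Apply \eqref{adm} to $e^{-\epsilon\Lambda}\psi$. Since $\epsilon+Q$ is a compact subset of $\Sigma_\theta$, Lemma \ref{l:sector} yields
\begin{equation}\label{infinite}
\norm{e^{-\rho T\Lambda}\psi}\le C\,\Ob_\infty(\psi).
\end{equation}
We claim that
\begin{equation}\label{finite}
\norm{e^{-\rho T\Lambda}\psi}\le C\,\Ob_\tau(\psi).
\end{equation}
Otherwise there are $\psi_n\in\F$ with $\Ob_\tau(\psi_n)\to0$ such that the functions $f_n=e^{-\rho T\Lambda}\psi_n$ have norm one and converge weakly to some $f$. For $t>T$, the operator
$$F(t)=1_\varpi e^{-\rho(t-T)\Lambda}\sin(\sigma t\Lambda)$$
is compact, depends analytically on $t$, and has norm at most $e^{-\rho\mu_1(t-T)}$. By dominated convergence, $Ff_n\to Ff$ in $L^2(T,\infty;\X)$. The limit vanishes on $(T,\tau)$, hence on $(T,\infty)$ by analyticity. Thus $\Ob_\infty(\psi_n)\to0$, which contradicts \eqref{infinite} and proves the claim.

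Finally, let $y(t)=1_\varpi S(t,\Lambda)\psi$. Since $y(0)=0$, we have $\norm{y}_{L^2(0,\tau;\X)}\le C\norm{c_0y+c_1y'}_{L^2(0,\tau;\X)}$. This is trivial if $c_1=0$, and follows by variation of constants if $c_1\ne0$. Using $T<\tau$ and \eqref{finite}, we get
$$
\norm{e^{-\rho\tau\Lambda}\psi}\le C\norm{e^{-\rho T\Lambda}\Lambda^{-1}\psi}\le C\,\Ob_\tau(\Lambda^{-1}\psi)\le C\norm{c_0y+c_1y'}_{L^2(0,\tau;\X)}.
$$
In view of \eqref{size}, this proves \eqref{obs}.
\end{proof}

It remains to show that admissible numbers exist. We use the spectral inequality \cite{LR,LZ,JL}: there are $C,K>0$, depending on $\Omega$ and $\varpi$, such that
\begin{equation}\label{spectral}
\norm{h}\le Ce^{K\mu}\norm{h}_\varpi,\qquad h\in\operatorname{span}\{e_j:\mu_j\le\mu\},\quad\mu\ge0.
\end{equation}
By Proposition \ref{p:half}, no real segment $Q$ can compensate for the loss $e^{K\mu}$. A large complex disc can.

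\begin{lemma}\label{l:disc}
We have $R(\theta)\le 8K/\sin\theta-4K$.
\end{lemma}

\begin{proof}
We first turn \eqref{spectral} into an interpolation inequality, as is done for the heat equation in \cite[Theorem 6]{AEWZ}. Let $g\in\F$ and $h=e^{-2K\Lambda}g$. The part of $h$ with frequencies above $\mu$ has norm at most $e^{-2K\mu}\norm g$. Applying \eqref{spectral} to the remaining part gives
$$\norm h\le C\big(e^{K\mu}\norm h_\varpi+e^{-K\mu}\norm g\big),\qquad\mu\ge0.$$
Since $\norm h_\varpi\le\norm g$, we may optimize in $\mu\geq0$ and obtain
\begin{equation}\label{interp}
\norm{e^{-2K\Lambda}g}\le C\norm{e^{-2K\Lambda}g}_\varpi^{1/2}\norm g^{1/2}.
\end{equation}

Fix $\delta>8K$ and put $s=\delta/\sin\theta$ and $R=s-4K$. The closed disc $Q$ with center $s$ and radius $\delta$ lies in $\overline{\Sigma_\theta}$. For $\psi\in\F$ let
$$X=\norm{e^{-R\Lambda}\psi},\qquad M=\max_{\zeta\in Q}\norm{e^{-\zeta\Lambda}\psi}_\varpi,\qquad g_j=\Lambda^je^{-2K\Lambda}e^{-R\Lambda}\psi.$$
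Then $e^{-2K\Lambda}g_j=\Lambda^je^{-s\Lambda}\psi$. The inequality $x^je^{-x}\le j!$ and Cauchy's estimates give
$$\norm{g_j}\le j!\,(2K)^{-j}X,\qquad\norm{\Lambda^je^{-s\Lambda}\psi}_\varpi\le j!\,\delta^{-j}M.$$
By \eqref{interp}, $\norm{\Lambda^je^{-s\Lambda}\psi}\le Cj!\,(2K\delta)^{-j/2}\sqrt{MX}$, with $C$ independent of $j$. Summing the Taylor series at $s$, we find
$$
X\le\sum_{j\ge0}\frac{(4K)^j}{j!}\norm{\Lambda^je^{-s\Lambda}\psi}\le C\sqrt{MX}\sum_{j\ge0}\Big(\frac{8K}\delta\Big)^{j/2}.
$$
Hence $X\le CM$, and $R$ is $\theta$-admissible. Now let $\delta$ decrease to $8K$.
\end{proof}

Let $d(x)$ be the infimum of the lengths of paths in $\Omega$ joining $x$ to $\varpi$, and put $\ell=\sup_\Omega d>0$. Let $T_w\in[0,\infty]$ be the control time of the undamped wave equation, that is, the infimum of the $L>0$ such that all solutions of $v''+\A v=0$ satisfy
\begin{equation}\label{waveobs}
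\norm{v(0)}^2+\norm{\Lambda^{-1}v'(0)}^2\le C\int_0^L\norm{v(s)}_\varpi^2ds.
\end{equation}

\begin{teo}\label{t:partial}
Let $p=0$ and $c\ne0$.
\begin{enumerate}
\item If $\eta^2\ge4\gamma$, the system is not $c$-null controllable for any $\tau>0$.
\item If $\eta^2<4\gamma$, it is $c$-null controllable for $\tau>T_*$ and is not for $\tau<T_*$. The time $T_*$ does not depend on $c$, and
\begin{equation}\label{bounds}
2\ell\ \le\ \sqrt{4\gamma-\eta^2}\;T_*\ \le\ \min\Big\{T_w,\ \frac{32K\sqrt\gamma}{\eta}\Big\}.
\end{equation}
For fixed $\Omega$ and $\varpi$, the middle term is a nonincreasing function of $\eta/\sqrt\gamma$.
\end{enumerate}
\end{teo}

\begin{proof}
Since $E(\tau,\mu)$ is invertible, (1) follows from Lemma \ref{l:over}. In (2), the threshold property is Lemma \ref{l:char}. The middle term of \eqref{bounds} equals $2R(\theta)\tan\theta$. By Lemma \ref{l:disc} it is at most $16K/\cos\theta=32K\sqrt\gamma/\eta$.

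\emph{The bound by $T_w$.} Suppose that \eqref{waveobs} holds, and define $R$ by $2R\tan\theta=L$. The real and imaginary parts of $v(s)=e^{-(R+i(s-L/2))\Lambda}\psi$ solve the wave equation, and $\norm{v(0)}=\norm{e^{-R\Lambda}\psi}$. So \eqref{adm} holds with $m=0$ and $Q=[R-iL/2,R+iL/2]\subset\overline{\Sigma_\theta}$.

\emph{The lower bound.} Suppose that $T_*<\tau<\ell/\sigma$, and choose a ball $D$ with $\overline D\subset\{x\in\Omega:d(x)>\sigma\tau\}$. By finite speed of propagation for the wave equation, $\Lambda^{-1}\sin(s\Lambda)(1_Dh)$ vanishes in $\varpi$ for $h\in\X$ and $0\le s\le\sigma\tau$. For these $s$ we thus have $\norm{\Lambda^{-1}\sin(s\Lambda)h}_\varpi\le s\norm h_{\Omega\setminus D}$, and therefore
$$\norm{S(t,\Lambda)\Lambda\psi}_\varpi\le t\norm{\Lambda e^{-\rho t\Lambda}\psi}_{\Omega\setminus D},\qquad0\le t\le\tau.$$
Inequality \eqref{obs} holds for $c=(1,0)$. Applied to $\Lambda\psi$ and combined with \eqref{size}, it gives \eqref{half} with $R=\rho\tau$, $m=1$ and $n=0$. This contradicts Proposition \ref{p:half}.

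\emph{Monotonicity.} Let $0<\theta'<\theta$ and $R>R(\theta)$. By the two parts of Lemma \ref{l:char} with $\rho\tau=R$, inequality \eqref{adm} holds when $Q$ is the triangle with vertices $0$ and $R\pm iR\tan\theta$. Put $R'=R\tan\theta/\tan\theta'$. The triangle $(R'-R)+Q$ has its vertices in the convex set $\overline{\Sigma_{\theta'}}$. Replacing $\psi$ by $e^{-(R'-R)\Lambda}\psi$ shows that $R'$ is $\theta'$-admissible. Hence $R(\theta')\tan\theta'\le R(\theta)\tan\theta$. Since $\eta/\sqrt\gamma=2\cos\theta$, the proof is complete.
\end{proof}

\section{Controllability of the Impulsive System}\label{sec:imp}

We now answer the question of the introduction. In the positive case, the control brings the displacement to zero at the instant of the impulse, and the impulse removes the remaining velocity. For the negative cases, we pair a controlled solution with a solution of the equation with the opposite sign of damping. The pair solves a local elliptic system, so vanishing outside $\varpi$ propagates backwards in time until it meets an inelastic impulse.

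\begin{lemma}\label{l:back}
Let $0\le n\le p$ and assume that $\kappa_k\ne0$ for $n<k\le p$. If a solution of \eqref{wave}--\eqref{initial} satisfies $w(\tau)=w'(\tau)=0$, then $w(t_n)\in\Nn(G)$, where $G=\Omega\setminus\overline\varpi$.
\end{lemma}

\begin{proof}
Let $\tilde w$ be the solution on $[t_n,\tau]$ of
$$\tilde w''-\eta\Lambda\tilde w'+\gamma\A\tilde w=1_\varpi u,\qquad\tilde w(\tau)=\tilde w'(\tau)=0,$$
with the jump conditions of \eqref{initial} for $n<k\leq p$. This backward problem is well posed in $\Z^{1/2}$, because reversing time restores the sign of the damping and each jump can be solved for $\tilde w'(t_k^-)$. Put
$$W_1=\tfrac12(w+\tilde w),\qquad W_2=\tfrac12\Lambda^{-1}(w-\tilde w).$$
Then $w=W_1+\Lambda W_2$, and $W_1,W_2$ satisfy the same jump conditions. Between impulses they solve, in the sense of distributions,
\begin{equation}\label{local}
(\partial_t^2-\gamma\Delta)W_1-\eta\Delta\partial_tW_2=1_\varpi u,\qquad(\partial_t^2-\gamma\Delta)W_2+\eta\,\partial_tW_1=0.
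\end{equation}

Let $n\le k\le p$, and suppose that $W_1,W_2,W_1',W_2'$ vanish in $G$ at time $t_{k+1}^-$. This is true for $k=p$. Restrict $W_1,W_2$ to $(t_k,t_{k+1})\times G$ and extend them by zero for $t\ge t_{k+1}$. The extensions are $C^1$ in time with values in $L^2(G)$, so they solve \eqref{local} with zero right-hand sides in $(t_k,\infty)\times G$. By elimination, both are annihilated by
$$(\partial_t^2-\gamma\Delta)^2+\eta^2\Delta\partial_t^2.$$
The symbol of this operator is $(\gamma|\xi|^2-\xi_0^2)^2+\eta^2\xi_0^2|\xi|^2$, which is positive for $(\xi_0,\xi)\ne0$. The operator is thus elliptic, and $W_1=W_2=0$ in $(t_k,t_{k+1})\times G$.

If $k>n$, the jump condition and $\kappa_k\ne0$ show that $W_1,W_2,W_1',W_2'$ also vanish in $G$ at time $t_k^-$. By descending induction, $W_1(t_n)$ and $W_2(t_n)$ vanish in $G$.
\end{proof}

\begin{teo}\label{t:main}
Consider the system \eqref{wave}--\eqref{initial} on $[0,\tau]$.
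\begin{enumerate}
\item It is not null controllable if no impulse is inelastic, in particular if $p=0$. It is not null controllable if $\eta^2>4\gamma$, whatever the impulses.
\item If $\eta^2=4\gamma$, it is null controllable only when every solution with $u=0$ is at rest at time $\tau$. This cannot happen for $p=1$.
\item If $\eta^2<4\gamma$, and for some $k$ we have $\kappa_k=0$ and $t_k-t_{k-1}>T_*$, it is null controllable.
\item If $\eta^2<4\gamma$, the first impulse is the only inelastic one, and $t_1<T_*$, it is not null controllable, however large $\tau$ is.
\end{enumerate}
In particular, for $p=1$ null controllability requires $\kappa_1=0$ and $\eta^2<4\gamma$. Under these conditions it holds for $t_1>T_*$ and fails for $t_1<T_*$.
\end{teo}

\begin{proof}
(1) Suppose that no impulse is inelastic. By Lemma \ref{l:back} with $n=0$ and Proposition \ref{p:analytic}, a datum can be steered to zero only if $w_0$ is analytic in $\Omega\setminus\overline\varpi$. This excludes some data.

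Next let $\eta^2>4\gamma$ and suppose that the system is null controllable. By Lemma \ref{l:over} with $c=(1,0)$, the entry $\Pi_{11}(0,\mu)$ vanishes for $\mu>0$. Being holomorphic, it vanishes for all complex $\mu\ne0$. The matrix $B$ is diagonalizable, with real eigenvalues $-b_1,-b_2$. Dirichlet's theorem on simultaneous approximation gives real numbers $\xi_n\to\infty$ such that
$$e^{-ib_j(t_k-t_{k-1})\xi_n}\to1,\qquad j=1,2,\quad k=1,\dots,p+1.$$
Then $E(t_k-t_{k-1},i\xi_n)\to I$ and $J_k(i\xi_n)\to\operatorname{diag}(1,\kappa_k)$. Hence $\Pi_{11}(0,i\xi_n)\to1$, a contradiction.

(2) If the system is null controllable, Lemma \ref{l:over} with $c=(1,0)$ and $c=(0,1)$ gives $\Pi(0,\cdot)=0$. For $p=1$ this is impossible, since $J_1\ne0$ and the matrices $E$ are invertible.

(3) Take $u=0$ outside $(t_{k-1},t_k)$. On that interval, Theorem \ref{t:partial} with $c=(1,0)$ provides a control such that $w(t_k)=0$. Then $w'(t_k^+)=\alpha_kw(t_k)=0$, and the solution remains zero until time $\tau$.

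(4) Suppose that the system is null controllable. By Lemma \ref{l:back} with $n=1$, for every datum there is a control on $(0,t_1)$ such that
$$w(t_1)=g_1+\Lambda g_2,\qquad g_1=g_2=0\ \mbox{ in }\Omega\setminus\overline\varpi.$$
Since $|\partial\varpi|=0$, we have $g_j=1_\varpi g_j$. Let $q$ be the row vector of the system without impulses on $[0,t_1]$, for $c=(1,0)$. Applying $\Lambda^{-1}$, we see that the range of $\Lambda^{-1}q(0,\Lambda):\X^2\to\X$ is contained in the range of the bounded operator
$$
(u,g_1,g_2)\longmapsto\Lambda^{-1}\int_0^{t_1}S(t_1-t,\Lambda)1_\varpi u(t)\,dt+\Lambda^{-1}1_\varpi g_1+1_\varpi g_2
$$
on $L^2(0,t_1;\X)\times\X^2$. We apply the inequality of Douglas' lemma to $\Lambda^2\psi$ and use \eqref{size}. This gives
$$
\norm{e^{-\rho t_1\Lambda}\psi}\le C\big(\Ob_{t_1}(\psi)+\norm{\Lambda\psi}_\varpi+\norm{\Lambda^2\psi}_\varpi\big),\qquad\psi\in\F.
$$
So \eqref{adm} holds with $R=\rho t_1$, $m=2$ and $Q=[0,at_1]\cup[0,\bar at_1]$. Therefore $t_1\ge T_*$.
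\end{proof}

\section{Final Remarks}\label{sec:final}

The bounds in \eqref{bounds} determine $T_*$ whenever $T_w\le2\ell$. This happens if $N=1$, and also if $\Omega\setminus\varpi$ is a closed ball contained in $\Omega$. In both cases every ray longer than $2\ell$ meets $\varpi$, so \eqref{waveobs} holds for $L>2\ell$ by the theorem of C. Bardos, G. Lebeau and J. Rauch \cite{BLR}. Formula \eqref{exact} follows in these two cases.

The other upper bound has the right order in general. Let $\Omega$ be the unit disc and $\overline\varpi\subset\Omega$. There are $b>0$ and a sequence of normalized eigenfunctions, with frequencies $\mu\to\infty$, whose norms on $\varpi$ are at most $Ce^{-b\mu}$; see \cite[Theorem 1.12]{LL}. Testing \eqref{obs} on them gives $\rho T_*\ge b$. One of the numbers $\eta$ and $\sqrt{4\gamma-\eta^2}$ is at least $\sqrt{2\gamma}$. Together with \eqref{bounds}, this gives
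$$
\frac{2\sqrt2\,\min\{b,\ell\}\sqrt\gamma}{\eta\sqrt{4\gamma-\eta^2}}\le T_*\le\frac{32K\sqrt\gamma}{\eta\sqrt{4\gamma-\eta^2}},\qquad0<\eta<2\sqrt\gamma.
$$

The exception in Theorem \ref{t:main}(2) does occur. Let $\eta^2=4\gamma$, $\tau>5$, and take the four impulses
$$(t_k,\kappa_k,\alpha_k)=(1,0,0),\quad(2,1,-\tfrac32),\quad(4,\tfrac43,-2),\quad(5,0,0).$$
Write an uncontrolled mode as $e^{-\lambda t}y(t)$, with $\lambda=\sqrt\gamma\,\mu$. Then $y$ is piecewise affine and $y'(t_k^+)=\kappa_ky'(t_k^-)+(\alpha_k+(1-\kappa_k)\lambda)y(t_k)$. Just after the four impulses, $(y,y')$ equals $y(1)$ times
$$(1,\lambda),\qquad\big(1+\lambda,-\tfrac{3+\lambda}2\big),\qquad(-2,2),\qquad(0,0),$$
for every $\lambda$. So these impulses stop every solution with no control.

The proofs of Lemmas \ref{l:sector}, \ref{l:char} and \ref{l:disc} use no geometric property of $\Omega$ and $\varpi$ other than \eqref{spectral}. By \cite[Theorems 3 and 5]{AEWZ}, that inequality holds when $\Omega$ is bounded, Lipschitz and locally star-shaped and $\varpi$ is any set of positive measure. The finiteness of $T_*$ and Theorem \ref{t:main}(3) therefore hold in that generality.

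Three cases are not settled here. The first is the threshold time $T_*$ itself. The second is the exact condition on the instants $t_k$ when there are several impulses, one of them inelastic, and neither (3) nor (4) of Theorem \ref{t:main} applies to the oscillatory equation. The third is null controllability in the presence of the memory and nonlinear terms of \cite{GL}.

\end{document}
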